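# Diffusion Adaptation Within a Constant Factor of the Best Step-Size Sequence in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of learners whose risks share a minimizer that moves in an arbitrary and unknown way. We propose a rule that sets the step-size of diffusion adaptation from the observed gradients. For every trajectory of the minimizer and every horizon, its cumulative excess risk is at most a constant times that of the best step-size sequence for that trajectory, plus a single logarithmic term. The constant does not depend on the trajectory, the horizon or the dimension. It is also independent of the network when the competing step-sizes are small enough for the network to mix. The result appears to be new even for a single stochastic-gradient learner. We show that the logarithmic term, the restriction on networks and our light-tail assumption are all needed, and we apply the result to ensemble learning.

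## 1 Introduction

A learner that runs indefinitely must decide how quickly to forget. Diminishing step-sizes are accurate while the data distribution is fixed, but they react slowly when it changes. Constant step-sizes keep reacting, but they leave a permanent excess risk.

In [1], Towfic, Chen and Sayed advocate diffusion adaptation with a constant step-size $\mu$. They state an $O(\mu)$ excess risk bound and show by simulation that the network recovers from a change without being reset. In [2], they analyze a random-walk drift. In both cases the right step-size depends on a drift that the nodes do not know, and it may differ from one period to the next. This raises the question of how much is lost by not knowing the right step-size *sequence*.

Variable step-size rules [3, 4] and combinations of filters [5] address this question, but their analyses concern local convergence or steady-state behavior. In [6], logarithmically many learners are run in parallel to obtain low regret on every interval. In [7, 8], the minimax rate for drifts of bounded variation is reached up to logarithmic factors. In [9], a look-back window is selected adaptively, again with optimality up to logarithmic factors, and [10] treats means with multiple change points. To our knowledge, no earlier method is proved to be within a constant factor of the best step-size sequence on each individual trajectory.

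In this work, we prove such a guarantee. Each node keeps one estimate and evaluates one gradient per iteration. The competitor may use any constant step-size, any decay, resets at the true change times, or any other sequence designed with knowledge of the whole trajectory.

The rule borrows the reflected sum of the CUSUM test [11] and the pruning recursion for dyadic trees [12]. The fact that a constant penalty per cell suffices to select a dyadic partition is familiar from offline model selection [13], and dyadic partitions of time are used online in [7, 14]. Our setting has two further difficulties. The gradients being tested are themselves produced by the chosen step-sizes, and the comparison requires a lower bound on the actual risk of every step-size sequence.

In the next section, we define the performance criterion. We then describe the algorithm, analyze it, and give applications. We write $(a,b]$ for $\{a+1,\dots,b\}$ and call the intervals $(j2^r,(j+1)2^r]$ dyadic. A bar over a vector denotes its average over the nodes.

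## 2 Problem Formulation

Consider a connected network of $N$ nodes. At time $i$, node $k$ has a risk $J_{k,i}(w)$, with $w\in\mathbb R^M$. As in [1, 2], the risks at time $i$ have a common minimizer $w_i^o$. The sequence of risks is deterministic, and no restriction is placed on the trajectory $(w_i^o)$. Random trajectories that are independent of the gradient noise are covered by conditioning.

All nodes start from the same vector $w_0$. Node $k$ observes an approximation $g_{k,i}$ of $\nabla J_{k,i}(w_{k,i-1})$ and performs

$$
\psi_{k,i}=w_{k,i-1}-\mu_i\,g_{k,i},\qquad w_{k,i}=\sum_{l=1}^N a_{lk}\,\psi_{l,i}. \tag{1}
$$

The matrix $A=[a_{lk}]$ is symmetric, stochastic and supported on the links and self-loops. Its eigenvalues are $1$ and $\rho_2,\dots,\rho_N\in(-1,1)$. We measure performance by the cumulative excess risk

$$
\mathcal R_T\triangleq\sum_{i=1}^T\frac1N\sum_{k=1}^N\mathbb E\big[J_{k,i}(w_{k,i-1})-J_{k,i}(w_i^o)\big]. \tag{2}
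$$

A *schedule* is a deterministic sequence $q=(q_i)$ of non-negative numbers. We write $\mathcal R_T(q)$ for the value of (2) when (1) is run with $\mu_i=q_i$. The schedule may depend on $T$ and on all past and future risks, but not on the noise. It may also be run with any doubly stochastic matrix in place of $A$, so centralized processing is among the competitors.

The network enters the analysis through one number. Fix a rooted spanning tree, let $D$ be twice its depth, and let $\tau$ be the smallest power of two satisfying

$$
\tau\ge\max\{1,D,\chi\},\qquad \chi\triangleq\sum_{j=2}^N\frac{\rho_j^2}{1-\rho_j^2}.
$$

For a single learner, $\tau=1$.

## 3 Self-Tuning Diffusion Optimization

The algorithm uses the curvature bound $\lambda$ and the noise level $\sigma_v$ of Section 4. We put $s^2\triangleq\sigma_v^2/N$. There are two design constants, a threshold $\gamma$ and a power of two $C_0\ge2$. Let $n_0\triangleq C_0\tau$.

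Time is divided into the *top blocks* $(0,2n_0]$, $(2n_0,4n_0]$, $(4n_0,8n_0],\dots$. A *block* is a dyadic interval of length at least $n_0$ that lies within a top block. Blocks of length $n_0$ are called *frames*. Every other block $B$ has a left half $B'$ and a right half $B''$. The *energy* of a block is

$$
\mathcal E(B)\triangleq\frac{1}{\gamma s^2|B|}\Big\|\sum_{i\in B}\bar g_i\Big\|^2 .
$$

**Algorithm 1 (Self-Tuning Diffusion).** After iteration $i$, the *credit* of block $B$ is

$$
V_i(B)=\Big(\max\big\{\mathcal E(B)\,\mathbf 1\{B\subset(0,i]\},\ V_i(B')+V_i(B'')\big\}-1\Big)_+ , \tag{3}
$$

where the second entry of the maximum is zero for a frame. For $i\ge1$, the nodes perform (1) with

$$
\begin{cases}
m_i=\max\{|B|:\ i\in B,\ V_{i-1}(B)=0\} & \text{[Selection]}\\[2pt]
n_i=\min\{n_{i-1}+\lambda/2,\ m_{i-D}\},\qquad \mu_i=1/n_i & \text{[Step-size]}
\end{cases} \tag{4}
$$

where $m_i=n_0$ for $i\le0$.

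A persistent error produces energy, which is passed from shorter blocks to longer ones at a cost of one unit per level. The memory $n_i$ is shortened only when the evidence has paid for all the longer scales. Otherwise the step-size decays harmonically.

The frame containing $i$ has zero credit at time $i-1$, so $m_i$ is well defined and $n_i\ge n_0$. Credits never decrease with $i$, and $\mu_i$ is determined by the past.

The root of the tree evaluates (3). Sums of gradients travel up the tree and the scalar $m_i$ travels down, which accounts for the delay $D$. The root stores one partial sum per scale. Its amortized work is $O(M)$ per iteration plus $O(\log i)$ per frame.

## 4 Excess Risk Analysis

We make two assumptions. In the first, the upper bound is normalized to one by scaling the risks.

**Assumption 1.** *The risks are twice continuously differentiable, and $\lambda I\le\nabla^2J_{k,i}(w)\le I$ for some $\lambda>0$.* □

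**Assumption 2.** *The gradient approximations have the form*

$$
g_{k,i}=\nabla J_{k,i}(w_{k,i-1})+v_{k,i}+r_{k,i}.
$$

*Given the past $\mathcal F_{i-1}$, the pairs $(v_{k,i},r_{k,i})$ are independent over $k$, have zero mean, and satisfy*

$$
\mathbb E\big[e^{\|v_{k,i}\|^2/\sigma_v^2}\,\big|\,\mathcal F_{i-1}\big]\le e,\qquad 
\mathbb E\big[\|r_{k,i}\|^2\,\big|\,\mathcal F_{i-1}\big]\le\alpha\|w_{k,i-1}-w_i^o\|^2, \tag{5}
$$

$$
\mathbb E\big[\|v_{k,i}+r_{k,i}\|^2\,\big|\,\mathcal F_{i-1}\big]\ge\beta\sigma_v^2\quad\text{for some }\beta\in(0,1]. \tag{6}
$$
□

Condition (5) is the absolute-plus-relative noise model of [1], with a light-tailed absolute part. It implies $\mathbb E[\|v_{k,i}\|^2|\mathcal F_{i-1}]\le\sigma_v^2$. Condition (6) is used only to bound the competitor's risk from below.

**Theorem 1 (Best Schedule in Hindsight).** *There are constants $\gamma$, $C_0$ and $C$, depending only on $\lambda$ and $\alpha$, with the following property. Under Assumptions 1 and 2, for every trajectory, every $T\ge1$ and every schedule $q$, Algorithm 1 achieves*

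$$
\mathcal R_T\le C\Big[\big(\beta^{-1}+\tau^2q_{\max}^2\big)\,\mathcal R_T(q)+\frac{\sigma_v^2}{N}\ln(2T)\Big],\qquad q_{\max}\triangleq\max_{i\le T}q_i. \tag{7}
$$

The ratio is therefore constant over all schedules with $q_{\max}\le2/\tau$. For a single learner, this includes the whole stable range $[0,2]$.

We prove Theorem 1 through a bound that involves only the trajectory. Let $\nu$ be a power of two, fixed below in terms of $\lambda$, and let $n_\star=2\nu n_0$. Call a partition of $(0,T]$ into consecutive dyadic intervals $I_1,\dots,I_K$ *admissible* if

$$
|I_1|=n_\star\le|I_j|\qquad\text{and}\qquad|I_{j+1}|\le2|I_j|\quad\text{for all }j.
$$

**Theorem 2 (Trajectory Bound).** *Let $T=2^rn_\star$ for an integer $r\ge0$. For every admissible partition and all vectors $u_1,\dots,u_K$, with $u_0=w_0$, Algorithm 1 achieves $\mathcal R_T\le C\Phi$, where*

$$
\Phi\triangleq\sum_{j=1}^K\Big(s^2+\sum_{i\in I_j}\|w_i^o-u_j\|^2+|I_j|\,\|u_j-u_{j-1}\|^2\Big). \tag{8}
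$$

*Condition (6) is not required.*

Define the disagreement and the squared error by

$$
d_i^2=\frac1N\sum_k\|w_{k,i}-\bar w_i\|^2,\qquad 
\varepsilon_i=\frac1N\sum_k\|w_{k,i-1}-w_i^o\|^2=\|\bar w_{i-1}-w_i^o\|^2+d_{i-1}^2 .
$$

Let $R_T=\sum_{i\le T}\mathbb E\varepsilon_i$, which is finite. Since $\frac\lambda2R_T\le\mathcal R_T\le\frac12R_T$, we may work with $R_T$.

In Lemmas 1–5, $T$ is as in Theorem 2 and $\Lambda=\log_2(T/n_0)$ is the number of top blocks in $(0,T]$. The letters $C$ and $c$ denote positive constants that depend only on $\lambda$ and $\alpha$. Until $\gamma$ and $C_0$ are fixed in the proof of Theorem 2, these constants do not depend on them.

**Lemma 1.** *For any random partition $\mathcal P$ of $(0,T]$ into blocks,*

$$
\mathbb E\sum_{B\in\mathcal P}Y(B)\le16\,\mathbb E|\mathcal P|,\qquad Y(B)\triangleq\frac{1}{s^2|B|}\Big\|\sum_{i\in B}\bar v_i\Big\|^2 .
$$

*Proof.* We first recall an argument of Pinelis [15]. The Hessian of $x\mapsto\cosh\|x\|$ is at most $\cosh\|x\|\cdot I$. For a zero-mean $v$ satisfying (5) and $t\ge0$, Taylor's formula therefore gives

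$$
\mathbb E\cosh(t\|x+v\|)\le\cosh(t\|x\|)\,\mathbb E\big[e^{t\|v\|}-t\|v\|\big]\le\cosh(t\|x\|)\,e^{t^2\sigma_v^2}.
$$

The last step uses Jensen's inequality, together with $e^y-y\le e^{y^2}$ if $t\sigma_v\le1$, and $2t\|v\|\le t^2\sigma_v^2+\|v\|^2/\sigma_v^2$ otherwise.

Let $X$ be the sum of the $n=N|B|$ vectors $v_{k,i}$ with $i\in B$. Iterating gives $\mathbb E\cosh(t\|X\|)\le e^{nt^2\sigma_v^2}$, conditionally on the past before $B$. Take $t=|Z|/(2\sigma_v\sqrt n)$ and average over a standard normal $Z$. This yields $\mathbb E e^{Y(B)/8}\le\sqrt2$, with the same conditioning. Hence, for each fixed partition $\mathcal Q$,

$$
\mathbb E\exp\Big(\frac18\sum_{B\in\mathcal Q}Y(B)-2|\mathcal Q|\Big)\le4^{-|\mathcal Q|}.
$$

The sum of $4^{-|\mathcal Q|}$ over the partitions of one block is at most $1/2$, by induction from $\frac14+(\frac12)^2=\frac12$. The sum over partitions of $(0,T]$ is thus at most one. So the same exponential, evaluated at the random $\mathcal P$, has expectation at most one. Jensen's inequality completes the proof. □

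The next lemma shows that the noise admitted by the step-sizes is a small fraction of the algorithm's own error.

**Lemma 2.** *If $\gamma\ge1088$, then $s^2\sum_{i\le T}\mathbb E\mu_i\le C(R_T/\gamma+s^2\Lambda)$.*

*Proof.* Write $V=V_T$. Let $\mathcal A$ be the set of blocks $B\subset(0,T]$ such that $V$ is positive on $B$ and on every block containing $B$.

*Step 1: the step-sizes are controlled by $|\mathcal A|$.* The block selected in (4) is either a top block or a half of a member of $\mathcal A$. Hence $\sum_{i=1}^T1/m_i\le\Lambda+2|\mathcal A|$.

If $m_i<m_{i-1}$, then the $\log_2(m_{i-1}/m_i)$ blocks that contain $i$ and have length in $(m_i,m_{i-1}]$ belong to $\mathcal A$. No block $B$ is counted twice in this way, because $m_j<|B|$ for all later $j\in B$.

Whenever $n_i<n_{i-1}$, we have $n_{i-1}/n_i\le m_{i-D-1}/m_{i-D}$. The total decrease of $\ln n_i$ is therefore at most $|\mathcal A|$. Since $n_T\le T$, its total increase is at most $|\mathcal A|+\Lambda$. At each time, either $\mu_i=1/m_{i-D}$ or $\mu_i\le\frac2\lambda\ln(n_i/n_{i-1})$. It follows that

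$$
\sum_{i\le T}\mu_i\le C(|\mathcal A|+\Lambda). \tag{9}
$$

*Step 2: $|\mathcal A|$ is controlled by the energy of one partition.* Let $\mathcal P$ consist of the frames in $\mathcal A$ and the maximal blocks of $(0,T]$ outside $\mathcal A$. This is a partition with $|\mathcal P|\le|\mathcal A|+\Lambda$, and each member of $\mathcal A$ is a union of its cells.

For a block that is not a frame, convexity and (3) give

$$
\mathcal E(B)\le\mathcal E(B')+\mathcal E(B'')\le V(B')+V(B'')+2.
$$

For such a block in $\mathcal A$, it follows that

$$
V(B)+1\le V(B')+V(B'')+2\cdot\mathbf 1\{\mathcal E(B)>1\}.
$$

A frame in $\mathcal A$ has $V(B)+1=\mathcal E(B)$. We sum these relations over $\mathcal A$. A half of a member of $\mathcal A$ has zero credit unless it is itself in $\mathcal A$, so

$$
|\mathcal A|\le2\,\#\{B\in\mathcal A:\mathcal E(B)>1\}+\sum_{B\in\mathcal P}\mathcal E(B).
$$

Let $f_i$ be the average of $\bar g/(s\sqrt\gamma)$ over the cell of $\mathcal P$ containing $i$. Let $f_i^*$ be the largest norm of an average of $f$ over a block containing $i$. For $i\in B\in\mathcal A$, we have $\mathcal E(B)\le|B|(f_i^*)^2$. Summing a geometric series and applying Doob's $L^2$ inequality to dyadic averages gives

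$$
\#\{B\in\mathcal A:\mathcal E(B)>1\}\le\sum_i\sum_{B\ni i}\frac{\mathbf 1\{|B|(f_i^*)^2>1\}}{|B|}\le2\sum_i(f_i^*)^2\le8\sum_i\|f_i\|^2 .
$$

Since $\sum_i\|f_i\|^2=\sum_{B\in\mathcal P}\mathcal E(B)$, we obtain $|\mathcal A|\le17\sum_{B\in\mathcal P}\mathcal E(B)$.

*Step 3: expectations.* Split $\bar g_i=(\bar g_i-\bar v_i)+\bar v_i$ and note that $\mathbb E\|\bar g_i-\bar v_i\|^2\le(1+\alpha)\mathbb E\varepsilon_i$. By Lemma 1,

$$
\mathbb E|\mathcal A|\le\frac{34(1+\alpha)R_T}{\gamma s^2}+\frac{544}{\gamma}\big(\mathbb E|\mathcal A|+\Lambda\big).
$$

Rearranging and using (9) proves the lemma. □

We now show that the algorithm cannot leave much energy unanswered. Call a block $S=(a,a+\ell]$ with $\ell\ge2n_0$ *ignored* if $m_{a+\ell/2+1}\ge\ell$.

**Lemma 3.** *For every partition $\mathcal S$ of $(0,T]$ into blocks of length at least $2n_0$,*

$$
\sum_{S\in\mathcal S\text{ ignored}}\mathcal E(S')\le3|\mathcal S|.
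$$

*Proof.* Let $\mathcal T$ be the set of blocks that contain a member of $\mathcal S$, so that $|\mathcal T|\le2|\mathcal S|$. Put

$$
\theta_i(B)=\min\{1,V_i(B')+V_i(B'')\},\qquad\Psi_i=\sum_{B\in\mathcal T}\theta_i(B).
$$

Every $\theta_i(B)$ is non-decreasing in $i$, and $0\le\Psi_i\le2|\mathcal S|$.

Let $S=(a,a+\ell]$ be ignored and let $b=a+\ell/2$. Then some block $B^*\supseteq S$ has $V_b(B^*)=0$. Each block $B$ with $S\subseteq B\subseteq B^*$ is incomplete at time $b$. By (3),

$$
V_i(B)+\theta_i(B)=V_i(B')+V_i(B'')\qquad\text{for }i=a,b.
$$

The half of $B$ that does not contain $S'$ has the same credit at times $a$ and $b$. Subtract the two identities and telescope from $S$ up to $B^*$. Since $V_a(S')=0$, this gives

$$
\Psi_b-\Psi_a\ge V_b(S')\ge\mathcal E(S')-1.
$$

The intervals $(a,b]$ are disjoint for distinct $S$, so summing proves the claim. □

**Lemma 4.** $\displaystyle\sum_{i<T}\mathbb Ed_i^2\le CR_T/C_0^2+2s^2\sum_{i\le T}\mathbb E\mu_i$.

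*Proof.* Let $\tilde A=A-\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\rho=\|\tilde A\|$. Then $\sum_{j\ge1}\|\tilde A^j\|_F^2=\chi$ and $\rho/(1-\rho)\le1+2\chi\le3\tau$.

The matrix whose rows are $w_{k,i}-\bar w_i$ equals $-\sum_{t\le i}\mu_t\tilde A^{i-t+1}G_t$, where $G_t$ has rows $g_{k,t}$. Split each row into $g_{k,t}-v_{k,t}$ and $v_{k,t}$. By Young's convolution inequality, the first part contributes at most $2(3\tau/n_0)^2(1+\alpha)R_T$ to $\sum_i\mathbb Ed_i^2$. The vectors $\mu_tv_{k,t}$ are orthogonal in $L^2$, so the second part contributes at most

$$
2s^2\chi\sum_t\mathbb E\mu_t^2\le2s^2\sum_t\mathbb E\mu_t .\qquad□
$$

The last lemma states that, on any block, the error either contracts or appears as ignored energy.

**Lemma 5.** *Let $C_0$ be sufficiently large in terms of $\lambda$ and $\alpha$. Fix a block $S=(a,a+\ell]$ with $\ell\ge2n_0$ and a vector $u$. Put*

$$
x_i=\bar w_{i-1}-u,\qquad W_i=\min\{n_i,\ell\}\|x_i\|^2,\qquad\delta_i^2=\|w_i^o-u\|^2+d_{i-1}^2,
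$$

$$
F_S=s^2+\sum_{i\in S}\mathbb E\big[\delta_i^2+s^2\mu_i\big]+\gamma s^2\,\mathbb E\big[\mathcal E(S')\mathbf 1\{S\text{ ignored}\}\big].
$$

*Then, with $1-2c=e^{-\lambda^2/48}$,*

$$
\sum_{i\in S}\mathbb E\|x_i\|^2\le C(\mathbb EW_{a+1}+F_S), \tag{10}
$$

$$
\mathbb EW_{a+\ell+1}\le(1-c)\,\mathbb EW_{a+1}+CF_S. \tag{11}
$$

*Proof.* We have $x_{i+1}=x_i-\mu_i\bar g_i$. By the mean-value formula and the two assumptions,

$$
\bar g_i=H_ix_i+b_i+\xi_i.
$$

Here $H_i$ and $b_i$ are $\mathcal F_{i-1}$-measurable, with $\lambda I\le H_i\le I$ and $\|b_i\|^2\le2\delta_i^2$. The term $\xi_i=\bar v_i+\bar r_i$ has zero conditional mean and

$$
\mathbb E[\|\xi_i\|^2|\mathcal F_{i-1}]\le2s^2+4\alpha(\|x_i\|^2+\delta_i^2). \tag{12}
$$

For $C_0\ge(4+8\alpha)/\lambda$, expanding the square gives

$$
\mathbb E[\|x_{i+1}\|^2|\mathcal F_{i-1}]\le(1-\lambda\mu_i)\|x_i\|^2+C\mu_i(\delta_i^2+s^2\mu_i).
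$$

Since $n_{i+1}\le(1+\lambda\mu_i/2)n_i$, it follows that

$$
\mathbb E[W_{i+1}|\mathcal F_{i-1}]\le(1-\lambda\mu_i/2)W_i+C(\delta_i^2+s^2\mu_i). \tag{13}
$$

Thus $\mathbb EW_i\le\mathbb EW_{a+1}+CF_S$ on $S$, and $\sum_{i\in S}\mathbb E[\mu_iW_i]\le C(\mathbb EW_{a+1}+F_S)$. Together with $\|x_i\|^2\le(\mu_i+1/\ell)W_i$, these prove (10).

Let $t=a+3\ell/4+1$ and $\Omega=\{n_t>5\ell/\lambda\}\in\mathcal F_{t-1}$. Outside $\Omega$, we have $n_i\le6\ell/\lambda$ throughout the last quarter of $S$. Iterating (13) from time $t$, separately on $\Omega$ and on its complement, gives

$$
\mathbb EW_{a+\ell+1}\le(1-2c)\,\mathbb EW_{a+1}+\ell\,\mathbb E[\mathbf 1_\Omega\|x_t\|^2]+CF_S. \tag{14}
$$

On $\Omega$, we have $n_i>4\ell/\lambda$ for $a<i\le t$. Since $D\le\ell/4$, this implies $m_{a+\ell/2+1}\ge n_{a+\ell/2+1+D}>\ell$. So $S$ is ignored on $\Omega$.

Define $Z=\max_{a<i\le t}\|x_i\|$ and $Z'=\max_{a<i\le t}\|x_i-x_{a+1}\|$, and let

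$$
U=\frac1\ell\sum_{i\in S}\|b_i\|+\max_{j\in S}\Big\|\sum_{i=a+1}^{j}\mu_i\mathbf 1\{n_i>\ell\}\xi_i\Big\|+\frac2\ell\Big\|\sum_{i\in S'}\xi_i\Big\|.
$$

On $\Omega$, summing the recursion for $x_i$ gives $Z'\le\lambda Z/4+U$. Let $g$ be the average of $\bar g_i$ over $S'$. The average of the $H_i$ is at least $\lambda I$, so $\lambda\|x_{a+1}\|\le\|g\|+Z'+2U$. Hence, on $\Omega$,

$$
\lambda Z\le\|g\|+2Z'+2U\le\|g\|+\lambda Z/2+4U,
$$

and therefore $\|x_t\|\le\frac2\lambda(\|g\|+4U)$.

We have $\ell\|g\|^2=2\gamma s^2\mathcal E(S')$. By Cauchy–Schwarz, Doob's inequality, (12) and (10),

$$
\ell\,\mathbb EU^2\le C\sum_{i\in S}\mathbb E\delta_i^2+\frac C\ell\sum_{i\in S}\mathbb E\|\xi_i\|^2\le CF_S+\frac C\ell\,\mathbb EW_{a+1}.
$$

Substitute these bounds into (14). Since $\ell\ge2C_0$, the added multiple of $\mathbb EW_{a+1}$ is at most $c$ when $C_0$ is large. This proves (11). □

*Proof of Theorem 2.* Choose the power of two $\nu$ so that $4(1-c)^\nu\le1/2$. Cut each $I_j$ into $\nu$ equal pieces. These form a partition $\mathcal S$ into $\nu K$ blocks of length at least $2n_0$. In particular, $\Lambda\le\nu K$. Apply Lemma 5 to the pieces of $I_j$ with $u=u_j$.

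Let $\omega_j$ be the value of $\mathbb EW_i$ at the first instant of $I_j$. Then $\omega_1\le|I_1|\|u_1-u_0\|^2$. On passing from $I_j$ to $I_{j+1}$, the piece length at most doubles and $x_i$ shifts by $u_j-u_{j+1}$. By (11),

$$
\omega_{j+1}\le\tfrac12\omega_j+C\sum_{S\subset I_j}F_S+2|I_{j+1}|\|u_{j+1}-u_j\|^2.
$$

Summing over $j$ and applying (10) and (11) within each $I_j$ gives

$$
\sum_{i\le T}\mathbb E\|x_i\|^2\le C\Big(\Phi+\sum_{S\in\mathcal S}F_S\Big).
$$

Since $\varepsilon_i\le2\|x_i\|^2+2\delta_i^2$, the same bound holds for $R_T$. Lemmas 2–4 bound the terms of $\sum_SF_S$ and yield

$$
R_T\le C\gamma\Phi+C\big(\gamma^{-1}+C_0^{-2}\big)R_T.
$$

The constant $C$ here does not depend on $\gamma$ or $C_0$. We now fix both large enough that the last term is at most $R_T/2$. □

*Proof of Theorem 1.* We show that every schedule yields an admissible partition for which $\Phi$ is at most the right-hand side of (7). In this proof, $\bar w_i$ and $\varepsilon_i$ refer to the run with schedule $q$. Put $\eta_i=\mathbb E\varepsilon_i$ and $R_T(q)=\sum_{i\le T}\eta_i$.

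*Step 1: mean and variance of the competitor.* Double stochasticity gives

$$
\bar w_i=\bar w_{i-1}-q_i\phi_i-q_i\xi_i,
$$

where $\phi_i$ is the average true gradient. We have $\mathbb E\|\phi_i\|^2\le\eta_i$, and (6) gives $\mathbb E\|\xi_i\|^2\ge\beta s^2$. Let $z_i=\mathbb E\bar w_i$ and $P_i=\mathbb E\|\bar w_i-z_i\|^2$. Then

$$
\|z_{i-1}-w_i^o\|^2\le\eta_i,\qquad\|z_i-z_{i-1}\|\le q_i\sqrt{\eta_i}, \tag{15}
$$

and $P_{i-1}\le\eta_i$.

Let $P_i'$ be the total variance of $\bar w_{i-1}-q_i\phi_i$, and put $y_i=2\eta_i/(\beta s^2)$. Then $P_i\ge P_i'+\beta s^2q_i^2$. The triangle and Cauchy–Schwarz inequalities give

$$
P_{i-1}\le\big(\sqrt{P_i'}+q_i\sqrt{\eta_i}\big)^2\le\big(P_i'+\tfrac12\beta s^2q_i^2\big)(1+y_i).
$$

Thus $p_i=2P_i/(\beta s^2)$ satisfies

$$
p_i\ge\frac{p_{i-1}}{1+y_i}+q_i^2,\qquad p_{i-1}\le y_i. \tag{16}
$$

*Step 2: a lower bound on the competitor's error.* Define

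$$
\pi_0=0,\qquad\pi_i=\frac{\pi_{i-1}}{1+\pi_{i-1}}+q_i^2,\qquad Q_i=\prod_{j=1}^i\frac{1+y_j}{1+\pi_{j-1}}.
$$

We claim that $Q_i\ge1$ and $\pi_i\le Q_ip_i$. Both hold for $i=0$. If they hold for $i-1$, then

$$
1+\pi_{i-1}\le1+Q_{i-1}y_i\le Q_{i-1}(1+y_i),
$$

so $Q_i\ge1$. Moreover, by (16),

$$
\pi_i\le Q_i\,\frac{p_{i-1}}{1+y_i}+q_i^2\le Q_ip_i.
$$

This proves the claim. From $Q_T\ge1$ we obtain

$$
\sum_{i<T}\min\{\pi_i,1\}\le2\sum_{i<T}\ln(1+\pi_i)\le2\sum_{i\le T}y_i=\frac{4R_T(q)}{\beta s^2}. \tag{17}
$$

*Step 3: the partition.* Let $T'$ be the smallest number of the form $2^rn_\star$, $r\ge0$, that is at least $T$. Redefine $q_i=0$ and $z_i=z_{T-1}$ for $i\ge T$, and continue $\pi_i$ accordingly. For $i>T$, put $\eta_i=0$ and use the noiseless risk $\frac12\|w-z_{T-1}\|^2$. This preserves (15) and does not affect Algorithm 1 up to time $T$.

Let $L_i=\max\{n_\star,\min\{i,1/\pi_i\}\}$. Then $L_{i+1}\le L_i+1$. For $i\ge T$, we also have $1/\pi_i\ge i-T+1$. Together with (17), this gives

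$$
\sum_{i\le2T'}\frac1{L_i}\le\frac{4R_T(q)}{\beta s^2}+2+2\ln(2T). \tag{18}
$$

Starting from $(0,T']$, repeatedly halve every interval $I$ with $|I|>\min_{i\in I}L_i$. The resulting cells $I_j$ have length at least $n_\star$, and $|I_1|=n_\star$.

If $I_j$ is a left half, then $|I_{j+1}|\le|I_j|$. If it is a right half, its parent contains a time at which $L_i<2|I_j|$. Then $L_i<4|I_j|$ at the first instant of $I_{j+1}$, so $|I_{j+1}|\le2|I_j|$. The partition is therefore admissible.

If $I$ was halved, then $L_i<3|I|$ on the following dyadic interval of the same length. Consequently, with $\ell$ ranging over powers of two,

$$
K-1\le\sum_{i\le2T'}\ \sum_{\ell>L_i/3}\frac1\ell\le6\sum_{i\le2T'}\frac1{L_i}. \tag{19}
$$

*Step 4: the approximation terms.* If a cell $I=(a,b]$ is longer than $n_\star$, then $\pi_i\le1/|I|$ on $I$. Use $q_{a+1}^2\le\pi_{a+1}$ at the first index and $q_i^2\le\pi_i-\pi_{i-1}+\pi_{i-1}^2$ at the others. This gives $|I|\sum_{i\in I}q_i^2\le2$. For a cell of length $n_\star$, the same quantity is at most $n_\star^2q_{\max}^2\le C\tau^2q_{\max}^2$. In both cases, (15) and Cauchy–Schwarz give

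$$
|I|\max_{a\le i\le b}\|z_i-z_a\|^2\le C(1+\tau^2q_{\max}^2)\sum_{i\in I}\eta_i.
$$

For $I_j=(a_j,b_j]$, take $u_j=z_{a_j}$, so that $u_1=w_0$. By (15) and $|I_{j+1}|\le2|I_j|$, the last two terms in (8) sum to at most $C(1+\tau^2q_{\max}^2)R_T(q)$. The remaining term $s^2K$ is bounded by (18) and (19). Theorem 2 at horizon $T'$ now gives (7). □

Three features of Theorem 1 cannot be removed by any algorithm: the logarithmic term, the dependence on the network for fast schedules, and a tail condition stronger than finite variance.

**Proposition 1 (Limits of Self-Tuning).** *Let $M=1$, $w_0=0$ and $J_{k,i}(w)=\frac12(w-w_i^o)^2$, with independent unit-variance noise. Fix any constant $C$. In each case below and for large $T$, no causal strategy that passes information one hop per iteration satisfies*

$$
R_t\le C\inf_{0\le q_i\le1}R_t(q)+a_T
$$

*for all trajectories and all $t\le T$:*

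*(a) $N=1$, Gaussian noise, and $a_T=o(\ln T)$;*

*(b) a ring of $N=\lceil\ln T\rceil$ nodes with weights $1/3$, Gaussian noise, and $a_T=O(N^{-1}\ln T)$;*

*(c) $N=1$, a suitable noise law depending on $T$, and $a_T=O(\ln T)$.*

*Proof.* Each gradient is equivalent to a noisy observation of $w_i^o$. On the zero trajectory the zero schedule has no error, so the bound would force $R_T\le a_T$. Let $\Delta\ge1$ and $\ell\le\ln T$. By Markov's inequality, there is a window $(t,t+\ell]\subset(0,T]$ on which each event $\{|w_{k,i-1}|>\Delta/2\}$ has probability at most $T^{-2/3}$.

Now let the minimizer jump to $\Delta$ at time $t+1$. If these probabilities still tend to zero uniformly, then $R_{t+\ell}\ge\ell\Delta^2/8$ for large $T$. In contrast, the schedule that is zero up to time $t$ and equals $1/(i-t)$ afterwards has error at most $\Delta^2+1+\ln\ell$.

(a) Take $\Delta=1$ and $\ell=\lfloor\frac12\ln T\rfloor$. By Cauchy–Schwarz, shifting $n$ independent standard Gaussians by one raises a probability $p$ to at most $\sqrt{pe^n}$. Here $n\le\frac12\ln T$, so the probabilities tend to zero. The error is then of order at least $\ln T$, which violates the bound.

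(b) Take $\Delta=1$ and $\ell=\lfloor\frac14\sqrt{\ln T}\rfloor$. At most $\ell(2\ell+1)\le\frac12\ln T$ shifted samples can reach a node, so the same argument gives an error of at least $\ell/8$. The competitor's variance $j$ steps after the jump is $j^{-2}\sum_{r\le j}(A^{2r})_{kk}=O(j^{-3/2})$. Its total error and $a_T$ are both $O(1)$, so the bound is violated.

(c) Take $\Delta^2=\ln T$ and $\ell=\lfloor\ln T/(2\ln(2\Delta^2))\rfloor$. Let the noise equal $\pm\Delta$ with probability $1/(2\Delta^2)$ each, and zero otherwise. Consider the event that all observations in the window equal $\Delta$. Its probability is at least $T^{-1/2}$ without the jump and at least $1-\ell/\Delta^2\to1$ with it. Given this event, the two laws coincide, so the probabilities above again tend to zero. The error $\ell\Delta^2/8$ exceeds every fixed multiple of $\ln T$, whereas the bound is $O(\ln T)$. □

## 5 Application to Tracking and Ensemble Learning

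One run of Algorithm 1 satisfies all the bounds below, without being told which kind of drift is present. We set $w_i^o=w_0$ for $i\le0$, so an initial offset counts as a change.

**Corollary 1 (Abrupt and Gradual Drift).** *Suppose that up to time $T$ the minimizer changes $S\ge1$ times and stays in a set of diameter $\Delta$ containing $w_0$. Then*

$$
\mathcal R_T\le C\Big(\tau S\Delta^2+\frac{\sigma_v^2}{N}\,S\ln\frac{eT}{S}\Big).
$$

*If $\sum_{i\le T}\|w_i^o-w_{i-1}^o\|\le\Gamma$, then*

$$
\mathcal R_T\le C\Big(\tau\Gamma^2+\Big(\frac{\sigma_v^2\,\Gamma}{N}\Big)^{2/3}T^{1/3}+\frac{\sigma_v^2}{N}\ln(2T)\Big).
$$

*Proof.* We use the classical adaptive splitting of [16]. Freeze the minimizer from time $T$ to the time $T'$ defined above. For $I=(a,a+\ell]$, let $\operatorname{osc}(I)$ be the diameter of the trajectory on the window $(a-\ell,a+\ell]$. Call $I$ *rough* if $\ell\operatorname{osc}(I)^2>s^2$. Starting from $(0,T']$, halve every interval longer than $n_\star$ that is rough or starts at zero.

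The resulting partition is admissible. Indeed, if $|I_{j+1}|\ge4|I_j|$, the window of the parent of $I_j$ would lie inside the window of $I_{j+1}$. That parent would then neither be rough nor start at zero, so it would not have been halved.

Let $u_j$ be the minimizer at the last instant of $I_j$. The $j$th term of (8) is at most $s^2+2|I_j|\operatorname{osc}(I_j)^2$, which is at most $3s^2$ unless the cell is rough. Rough cells have length $n_\star$, and each increment lies in at most two windows of a given length. Their oscillation terms therefore total at most $C\tau S\Delta^2$ in the first case and $C\tau\Gamma^2$ in the second.

It remains to count the cells. If any interval is halved, then $T'<2T$. The number of rough intervals of length $\ell$ is at most $2\min\{T/\ell,S\}$ in the first case and $2\min\{T/\ell,\Gamma\sqrt\ell/s\}$ in the second. Summing over dyadic $\ell$ gives $CS\ln(eT/S)$ and $CT^{1/3}(\Gamma/s)^{2/3}$, respectively. At most $\log_2(2T)$ halved intervals start at zero. Theorem 2 completes the proof. □

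The term of order $T^{1/3}$ is the minimax rate for drifts of bounded variation [7]. It is obtained here without the logarithmic factors of [7, 8, 9].

For a broad family of random drifts, matching the best schedule amounts to matching every estimator.

**Corollary 2 (Unknown Volatility).** *Let $N=1$ and $J_i(w)=\frac12\|w-w_i^o\|^2$, with independent $\mathcal N(0,\sigma^2I/M)$ gradient noise. Let $w_i^o=w_{i-1}^o+\vartheta_i\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors and $(\vartheta_i)$ is an arbitrary scalar process. Assume that $(\vartheta_i)$, $(\zeta_i)$ and the noise are mutually independent. Let $\mathcal R_T^{\rm opt}$ be the least expected cumulative excess risk among all causal estimators that are given $(\vartheta_i)$ in advance. Then, with a universal constant $C$,*

$$
\mathbb E\,\mathcal R_T\le C\big(\mathcal R_T^{\rm opt}+\sigma^2\ln(2T)\big).
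$$

*Proof.* The assumptions hold with $\lambda=1$, $\alpha=0$, $\sigma_v=2\sigma$ and $\beta=1/4$. Given $(\vartheta_i)$, the optimal estimator is the Kalman filter. This filter is recursion (1) with gains in $[0,1]$ that depend only on $(\vartheta_i)$. Apply Theorem 1 to this schedule, conditionally on $(\vartheta_i)$ and the trajectory, and take expectations. □

Finally, we return to the ensemble problem of [1]. Let $h_{k,i}\in\{-1,1\}^M$ collect the votes of $M$ experts, let $y_k(i)$ be the label, and assume the data are independent over nodes and time. Take

$$
J_{k,i}(w)=\frac1{2M}\,\mathbb E\big(y_k(i)-h_{k,i}^{\mathsf T}w\big)^2 .
$$

Dropping indices, suppose that at all nodes and times

$$
\mathbb E\,hh^{\mathsf T}\ge\lambda MI,\qquad|y-h^{\mathsf T}w^o|\le b,\qquad\mathbb E\operatorname{Var}(y|h)\ge\beta b^2 .
$$

The instantaneous gradient has noise components

$$
v=-\frac1Mh(y-h^{\mathsf T}w^o),\qquad r=\frac1M(hh^{\mathsf T}-\mathbb E\,hh^{\mathsf T})(w-w^o).
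$$

Both assumptions hold, with $\sigma_v^2=b^2/M$ and $\alpha=1$. Algorithm 1 therefore learns the expert weights with guarantee (7), however the quality of the experts evolves within these conditions.

In the experiment of [1], two experts exchange roles once. Every fixed positive step-size accumulates excess risk linearly in $T$, by (17) and $\pi_i\ge q_i^2$. By Corollary 1, Algorithm 1 accumulates $O(\tau+N^{-1}\ln T)$.

The constants in our proofs are large and grow with the condition number, and we have not tried to optimize them. The algorithm needs the curvature and noise bounds and the network constant $\tau$, but no information about the drift or the horizon.
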